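\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,geometry,tikz}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\und}{\mathsf{u}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\res}[1]{{\downarrow}_{#1}}

\begin{document}
\title[Agreement in every refinement]{Knots: When Stable and Preferred Semantics Agree in Every Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{abstract argumentation, semantic agreement, homomorphism, limited controversiality, kernel, infinite digraph}

\begin{abstract}
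We ask when the agreement of preferred and stable semantics survives every splitting of arguments. A refinement of an argumentation framework is a homomorphic preimage in which one-way attacks lie over one-way attacks. A knot is a nonempty set of arguments each of which is reached from two conflicting arguments along even paths of one-way attacks inside the set. For frameworks of any cardinality without self-attacks, we prove that the two semantics agree in every refinement if and only if there is no knot.

The main work lies in the necessity of this condition: every knot gives rise to a countable refinement with no stable, no semi-stable and no stage extension. Absence of knots is therefore the weakest agreement condition inherited by refinements, and it is strictly weaker than all conditions in the first path hierarchy of Zhang and Liu. We also obtain a converse to a theorem of Dung: a framework is limited controversial if and only if all its homomorphic preimages have a stable extension. Again excluding self-attacks, we give exact conditions for finitary refinements and for refinements that retain all attackers, and a linear-time test for finite frameworks.
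\end{abstract}

\maketitle

\section{Introduction}

In Dung's abstract argumentation \cite{dung}, preferred extensions always exist, whereas stable extensions may not. A framework is called \emph{coherent} if the two kinds of extension coincide, and many conditions on the paths of the attack graph are known to imply coherence. Most of them guarantee more. Split each argument into any number of versions, and let versions attack one another only where the original arguments did, keeping one-way attacks one-way and mutual attacks mutual. We call the result a \emph{refinement}. Paths in a refinement project to paths of the same kind, so a condition that forbids some configuration of paths passes from a framework to all its refinements. This suggests a question: exactly which frameworks have only coherent refinements?

There are two reasons to ask it. First, an abstract argument often stands for a family of concrete ones, as when arguments are clustered \cite{sw}, and one would like to know when the coarse graph alone certifies that the concrete framework has a stable extension. Second, the answer is necessarily the weakest sufficient condition for coherence that passes to refinements. It thus marks the point beyond which such conditions cannot be improved.

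The first condition of this kind is Dung's limited controversiality \cite{dung}. Conditions exploiting mutual attacks in finite frameworks followed \cite{cdm,bg}. Recently, Zhang and Liu \cite{zl} associated a relation $\prec^{\mathcal P}$ with each set $\mathcal P$ of paths and derived coherence from its well-foundedness for two sequences of path sets, $\{\mathcal P_n\}$ and $\{\mathcal S_n\}$. They assume that there are no self-attacks and, for the second sequence, that each argument has finitely many attackers. They propose searching for further path sets that give weaker conditions. The conditions from their first sequence pass to refinements. Those from the second, which compare sets of attackers, do not.

In graph theory, stable extensions are studied as kernels. The odd-cycle conditions of Richardson \cite{richardson} and Duchet \cite{duchet} for finite digraphs pass to finite refinements. Conditions that require chords \cite{lm}, or that restrict the fans and ends of an infinite digraph \cite{walicki,dw}, are of a different nature, and we do not claim to subsume them. The closest precedent for our question that we know is due to Papadimitriou and Yannakakis \cite{py}. They showed that all alphabetic variants of a Datalog program with negation have fixpoints exactly when its dependency graph has no cycle with an odd number of negative edges. Their graphs are finite, and mutual dependencies need not remain mutual in a variant.

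Our answer is expressed in terms of \emph{knots}. A knot is a nonempty set $B$ of arguments having no minimal element for $\prec^{\mathcal P_0}$, where this relation is computed from paths inside $B$. For frameworks without self-attacks, the Realization Theorem identifies the knots with the images of those nonempty refinements whose only admissible set is empty. The Exactness Theorem then shows that all refinements are coherent if and only if there is no knot. The same condition is necessary and sufficient for all countable refinements to have a stable extension, a semi-stable extension, or a stage extension. As a consequence, limited controversiality is not only sufficient but also necessary for all homomorphic preimages of a framework to have a stable extension.

That absence of knots is sufficient follows from the argument of Dung, in the form given to it in \cite{zl}. Our contribution is the converse for arbitrary frameworks. We encode an infinite descent of natural numbers, in the tradition of Yablo's paradox \cite{yablo}; Zeng \cite{zeng} recently used such a descent over a tree for acyclic Boolean networks. The difficulty here is that the one-way attacks of a knot may form a tree, so that every relevant conflict is mutual and an extension is free to settle it either way. We construct a device that outputs a number larger than one of its two inputs however its conflicts are settled.

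Section~\ref{sec:prelim} fixes terminology. Section~\ref{sec:knots} introduces refinements and knots. Section~\ref{sec:real} proves the Realization Theorem, and Section~\ref{sec:exact} derives the Exactness Theorem and the converse to Dung's theorem. Section~\ref{sec:finite} treats finite and finitary refinements. Section~\ref{sec:local} shows that the condition becomes local when refinements must retain all attackers, and Section~\ref{sec:concl} closes with two questions.

\section{Abstract Argumentation Frameworks}\label{sec:prelim}

We recall the notions that we need, mostly in the notation of \cite{zl}. We work in ZFC, and $0\in\N$.

An \emph{argumentation framework} is a pair $AF=\langle A,R\rangle$ with $R\subseteq A\times A$. If $Rab$, then $a$ \emph{attacks} $b$. The edge $(a,b)$ is then \emph{symmetric} if also $Rba$, and \emph{strict} otherwise; in the latter case $a$ is a \emph{strict attacker} of $b$. We write $a^-$ for the set of attackers of $a$. The framework is \emph{irreflexive} if no argument attacks itself, and \emph{finitary} if every $a^-$ is finite. The subframework induced by $B\subseteq A$ is denoted by $AF\res{B}$. We sometimes use the same letter for a framework and its set of arguments.

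For $S\subseteq A$, let $S^+$ be the set of arguments attacked by members of $S$. The \emph{range} of $S$ is $S\cup S^+$, and $\und(S)=A\setminus(S\cup S^+)$ is the set of \emph{undecided} arguments. Put $\mathcal F(S)=\{a\in A:a^-\subseteq S^+\}$.

\begin{defn}
A set $S\subseteq A$ is \emph{conflict-free} if $S\cap S^+=\emptyset$, and \emph{admissible} if moreover $S\subseteq\mathcal F(S)$. It is
\begin{itemize}
\item a \emph{preferred extension} if it is a maximal admissible set;
\item a \emph{stable extension} if it is conflict-free and $\und(S)=\emptyset$;
\item a \emph{semi-stable extension} if it is admissible and no admissible set has a range properly containing that of $S$;
\item a \emph{stage extension} if it is conflict-free and no conflict-free set has a range properly containing that of $S$;
\item the \emph{grounded extension} if it is the least fixed point of $\mathcal F$.
\end{itemize}
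$AF$ is \emph{coherent} if all its preferred extensions are stable. It is \emph{barren} if $A\neq\emptyset$ and $\emptyset$ is its only admissible set.
\end{defn}

Every admissible set is contained in a preferred extension, and preferred extensions are fixed points of $\mathcal F$ \cite{dung}. In particular, coherent frameworks have stable extensions. An argument belongs to a stable extension exactly when none of its attackers does. Stable extensions are preferred, semi-stable and stage, and a barren framework has no stable extension. The following lemma is standard.

\begin{lem}\label{lem:barren}
If $E$ is a preferred extension of $AF$ that is not stable, then $AF\res{\und(E)}$ is barren.
\end{lem}
\begin{proof}
Let $S$ be admissible in this nonempty subframework. Since all attackers of $E$ lie in $E^+$, there is no attack between $E$ and $S$. Every attacker of $S$ lies in $E^+$ or in $\und(E)$, and in the latter case it lies in $S^+$. Hence $E\cup S$ is admissible, and so $S=\emptyset$.
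\end{proof}

A \emph{path} of \emph{length} $n\geq0$ is a sequence $a_0,\dots,a_n$ in which each term attacks the next; repetitions are allowed. It is a \emph{cycle} if $n>0$ and $a_0=a_n$, and it is \emph{strict} if all its edges are. Let $\mathcal E$ be the set of paths of even length, and $\mathcal P_n$ the set of strict paths of length $n,n+2,n+4,\dots$.

\begin{defn}[\cite{zl}]
Let $\mathcal P$ be a set of paths and $B\subseteq A$. Then $a\prec_B^{\mathcal P}b$ means that, for some $c$ attacked by $a$, there are paths in $\mathcal P$ from $a$ to $b$ and from $c$ to $b$, both lying inside $B$. We omit the subscript if $B=A$.
\end{defn}

In this notation, $AF$ is \emph{limited controversial} if $\prec^{\mathcal E}$ is well-founded.

\section{Refinements and Knots}\label{sec:knots}

This section introduces the two notions that the paper relates and proves the easy half of their relationship.

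\begin{defn}
A \emph{homomorphism} from $G=\langle A',R'\rangle$ to $AF=\langle A,R\rangle$ is a map $\pi:A'\to A$ such that $R'gh$ implies $R\pi(g)\pi(h)$. We say that $g$ lies \emph{over} $\pi(g)$. If $\pi$ also sends strict edges to strict edges, then $G$, together with $\pi$, is a \emph{refinement} of $AF$, and $\pi(A')$ is its \emph{image}.
\end{defn}

Equivalently, a homomorphism gives a refinement if every attack lying over a symmetric edge is accompanied by its reverse. The class of refinements of $AF$ contains $AF$ and is closed under induced subframeworks, disjoint unions and further refinement. If $AF$ is irreflexive, so are its refinements. We do not require $\pi$ to be onto; see Remark~\ref{rem:onto}.

\begin{defn}
For $x\in B\subseteq A$, let $D_B(x)$ be the set of arguments from which there is a strict path of even length to $x$ inside $B$. A \emph{knot} is a nonempty set $B\subseteq A$ such that $D_B(x)$ is conflict-free for no $x\in B$.
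\end{defn}

Whether $B$ is a knot depends only on $AF\res{B}$. In an irreflexive framework, every member $x$ of a knot $B$ has a strict attacker in $B$, since otherwise $D_B(x)=\{x\}$. Hence any strict path inside $B$ can be prolonged backwards indefinitely.

The well-foundedness of the relations $\prec^{\mathcal P_n}$ amounts to three different conditions \cite{zl}. When the relations are computed inside $B$, only one condition remains.

\begin{prop}\label{prop:collapse}
Let $AF$ be irreflexive, $n\in\N$ and $\emptyset\neq B\subseteq A$. Then $B$ is a knot iff it has no $\prec_B^{\mathcal P_n}$-minimal element. In particular, if $\prec^{\mathcal P_n}$ is well-founded, then $AF$ has no knot.
\end{prop}
\begin{proof}
Let $B$ be a knot and $x\in B$. Take a strict path of length $n$ inside $B$ from some $y$ to $x$, and take $a,c\in D_B(y)$ with $Rac$. Composing paths gives $a\prec_B^{\mathcal P_n}x$.

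Conversely, suppose that there is no minimal element, and let $x\in B$. If $n$ is even, the paths witnessing that $x$ is not minimal give a conflict in $D_B(x)$. If $n$ is odd, they show that $x$ has a strict attacker $y\in B$. The paths witnessing that $y$ is not minimal, followed by the edge $(y,x)$, then give a conflict in $D_B(x)$. The last assertion holds because ${\prec_B^{\mathcal P_n}}\subseteq{\prec^{\mathcal P_n}}$.
\end{proof}

The first paragraph of the next proof is the argument behind the Fundamental Theorem of \cite{zl}, for the path set $\mathcal P_0$.

\begin{lem}\label{lem:image}
Let $AF$ be irreflexive. The image of every barren refinement of $AF$ is a knot.
\end{lem}
\begin{proof}
Let $G$ be a barren refinement. Every $g\in G$ has a strict attacker, for otherwise $\{g\}$ would be admissible. Fix $g$, and suppose that $c$ attacks some $b\in D_G(g)$. Either $b$ attacks $c$, or the edge $(c,b)$ is strict, in which case any strict attacker of $c$ belongs to $D_G(g)$. Thus the nonempty set $D_G(g)$ attacks all its attackers. As $G$ is barren, it is not conflict-free.

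Let $B$ be the image of $G$. Since $\pi$ preserves attacks and maps $D_G(g)$ into $D_B(\pi(g))$, the latter set is not conflict-free either.
\end{proof}

\begin{cor}\label{cor:suff}
If $AF$ is irreflexive and has no knot, then every refinement of $AF$ is coherent.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:barren}, an incoherent refinement has a barren induced subframework. By Lemma~\ref{lem:image}, the image of this subframework is a knot.
\end{proof}

The following example shows what a proof of the converse must cope with.

\begin{example}\label{ex:tree}
Let $T$ have as arguments the finite binary words. For each word $t$, let $t0$ and $t1$ attack $t$ and each other. Then $T$ is a knot, because $t00,t01\in D_T(t)$. Yet $T$ has no strict cycle, and there is at most one strict path between any two arguments. Conflicts within a set $D_B(t)$ occur only between siblings. Hence every knot in $T$ branches infinitely often and contains continuum many infinite backward strict paths.
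\end{example}

\section{The Realization Theorem}\label{sec:real}

We now turn a knot into a refinement without stable extensions. We begin with the part of the knot that is used at each step.

\begin{defn}
Let $x\in B\subseteq A$. A \emph{fork at $x$ in $B$} consists of two strict paths inside $B$,
\[
a_{2p+1},a_{2p},\dots,a_1,a_0=x\qquad\text{and}\qquad b_{2q+1},b_{2q},\dots,b_1,b_0=x,
\]
such that $p,q\geq1$ and $a_{2p}$ attacks $b_{2q}$. The paths may overlap.
\end{defn}

\begin{lem}\label{lem:fork}
If $B$ is a knot of an irreflexive framework, there is a fork in $B$ at every $x\in B$.
\end{lem}
\begin{proof}
Take a strict path of length $2$ inside $B$ from some $y$ to $x$, and take $a,b\in D_B(y)$ with $Rab$. This gives strict paths of positive even length from $a$ and from $b$ to $x$. Prolong each backwards by one edge.
\end{proof}

The attack from $a_{2p}$ to $b_{2q}$ will be refined into a pattern of attacks between two copies of the grid $Q=\N\times\N$. The \emph{lines} of $Q$ are the rows $\row_n=\{n\}\times\N$ and the columns $\col_m=\N\times\{m\}$. Two points, possibly equal, are \emph{aligned} if some line contains both. For $X\subseteq Q$, let $X^*$ be the set of points aligned with every point of $X$. This operation reverses inclusions, and
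\[
\emptyset^*=Q,\qquad Q^*=\emptyset,\qquad \{(n,m)\}^*=\row_n\cup\col_m .
\]
Moreover, $X^*=L$ whenever $X$ is a subset of a line $L$ with at least two points.

\begin{defn}
A pair $(X,Y)$ of subsets of $Q$ is \emph{compatible} if $Y\subseteq X^*$, or equivalently $X\subseteq Y^*$. For $n,m\in\N$, the pair has
\begin{itemize}
\item \emph{value} $0$ if $X=Q$;
\item \emph{value} $1$ if $Y=Q$;
\item \emph{value} $2$ if neither $X$ nor $Y$ is contained in a line;
\item \emph{value} $2n+3$ if $\row_n\subseteq X$ and $Y\neq\emptyset$;
\item \emph{value} $2m+4$ if $X\neq\emptyset$ and $\col_m\subseteq Y$.
\end{itemize}
\end{defn}

Let $\mathcal Z$ be the countable family consisting of $Q$, the singletons in $Q$, and the complements of the lines.

\begin{lem}[Grid Lemma]\label{lem:grid}\leavevmode
\begin{enumerate}
\item For each $k\in\N$ there are $\mathcal X_k,\mathcal Y_k\subseteq\mathcal Z$ such that a pair $(X,Y)$ has value $k$ iff $X$ meets every member of $\mathcal X_k$ and $Y$ meets every member of $\mathcal Y_k$.
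\item A compatible pair has at most one value.
\item Let $U$ be $Q$ or a row, let $V$ be $Q$ or a column, and suppose that
\[
X=U\cap Y^*\qquad\text{and}\qquad Y=V\cap X^*.
\]
Then $(X,Y)$ has a value. If $U=\row_n$ and $V=\col_m$, this value is $2n+3$ or $2m+4$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) A set contains a given set $W$ iff it meets $\{w\}$ for every $w\in W$. It is nonempty iff it meets $Q$. It is contained in no line iff it meets the complement of every line.

(2) If the pair has value $0$, then $Y\subseteq Q^*=\emptyset$, whereas all other values require $Y\neq\emptyset$. If it has value $2n+3$, then $\emptyset\neq Y\subseteq\row_n^*=\row_n$. This determines $n$ and excludes the value $2$ and all values $2m+4$. The values $1$ and $2m+4$ are treated symmetrically.

(3) We distinguish three cases.

\emph{Case 1: $U=\row_n$ and $V=\col_m$.} The point $(n,m)$ is aligned with all points of $U\cup V$, so it lies in both $X$ and $Y$. If $X=\{(n,m)\}$, then $Y=\col_m$ and the value is $2m+4$. Otherwise $X^*=\row_n$. Then $Y=\{(n,m)\}$, hence $X=\row_n$, and the value is $2n+3$.

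\emph{Case 2: exactly one of $U,V$ is $Q$.} By symmetry, let $U=\row_n$ and $V=Q$, so that $Y=X^*$. If $X=\emptyset$, the value is $1$. If $X=\{(n,m)\}$, the value is $2m+4$. If $X$ has at least two points, then $Y=\row_n$, hence $X=\row_n$, and the value is $2n+3$.

\emph{Case 3: $U=V=Q$.} Now $X=Y^*$ and $Y=X^*$. If one of the sets is empty, the value is $0$ or $1$. If $X$ is a singleton, then $Y$ contains a column; if $Y$ is a singleton, then $X$ contains a row. If one of the sets has at least two points and lies in a line $L$, then $X=Y=L$. In each of these situations the pair has a value. In the only remaining one, it has value $2$.
\end{proof}

We can now describe the refinement. Let $B$ be a knot of an irreflexive framework $AF$, and let $x\in B$. Using Lemma~\ref{lem:fork}, we assign to each finite binary word $t$ an argument $x_t\in B$ and a fork at $x_t$ in $B$. The empty word receives $x$. If the fork at $x_t$ consists of $a_{2p+1},\dots,a_0$ and $b_{2q+1},\dots,b_0$, we put $x_{t0}=a_{2p+1}$ and $x_{t1}=b_{2q+1}$. We suppress the dependence of $p,q,a_i,b_j$ on $t$.

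\begin{defn}\label{def:G}
The framework $G(B,x)$ has a \emph{block} for each word $t$, consisting of the following new and distinct arguments:
\begin{itemize}
\item the \emph{outputs} $o_t(k)$ over $x_t$, for $k\in\N$;
\item $\alpha_t^1(Z)$ over $a_1$ and $\beta_t^1(Z)$ over $b_1$, for $Z\in\mathcal Z$;
\item $\alpha_t^i(w)$ over $a_i$ and $\beta_t^j(w)$ over $b_j$, for $w\in Q$, $2\leq i\leq2p$ and $2\leq j\leq2q$.
\end{itemize}
Its attacks, shown schematically in Figure~\ref{fig:block}, are exactly the following.
\begin{enumerate}
\item[(a)] $o_{t0}(n)$ attacks $\alpha_t^{2p}(w)$ if $w\notin\row_n$, and $o_{t1}(m)$ attacks $\beta_t^{2q}(w)$ if $w\notin\col_m$.
\item[(b)] $\alpha_t^{2p}(w)$ attacks $\beta_t^{2q}(w')$ if $w$ and $w'$ are not aligned. If the edge $(a_{2p},b_{2q})$ is symmetric, the reverses of these attacks are included.
\item[(c)] $\alpha_t^{i+1}(w)$ attacks $\alpha_t^i(w)$ for $2\leq i<2p$, and $\beta_t^{j+1}(w)$ attacks $\beta_t^j(w)$ for $2\leq j<2q$.
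\item[(d)] If $w\in Z$, then $\alpha_t^2(w)$ attacks $\alpha_t^1(Z)$ and $\beta_t^2(w)$ attacks $\beta_t^1(Z)$.
\item[(e)] $\alpha_t^1(Z)$ attacks $o_t(k)$ if $Z\in\mathcal X_k$, and $\beta_t^1(Z)$ attacks $o_t(k)$ if $Z\in\mathcal Y_k$.
\end{enumerate}
\end{defn}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[layer/.style={draw,rounded corners,minimum size=9mm},att/.style={->,thick}]
\node[layer] (i0) at (0,1) {$o_{t0}$};
\node[layer] (i1) at (0,-1) {$o_{t1}$};
\node[layer] (a) at (2,1) {$\alpha_t^{2p}$};
\node[layer] (b) at (2,-1) {$\beta_t^{2q}$};
\node (ad) at (3.8,1) {$\cdots$};
\node (bd) at (3.8,-1) {$\cdots$};
\node[layer] (a2) at (5.6,1) {$\alpha_t^2$};
\node[layer] (b2) at (5.6,-1) {$\beta_t^2$};
\node[layer] (a1) at (7.6,1) {$\alpha_t^1$};
\node[layer] (b1) at (7.6,-1) {$\beta_t^1$};
\node[layer] (o) at (9.6,0) {$o_t$};
\foreach \x/\y in {i0/a,a/ad,ad/a2,a2/a1,a1/o,i1/b,b/bd,bd/b2,b2/b1,b1/o}
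  \draw[att] (\x) -- (\y);
\draw[att] (a) to[bend right=15] (b);
\draw[att,dashed] (b) to[bend right=15] (a);
\end{tikzpicture}
\caption{The block of $t$ and its two inputs. Each box is a countable set of arguments.}
\label{fig:block}
\end{figure}

\begin{lem}\label{lem:nostable}
$G=G(B,x)$ is a countable refinement of $AF\res{B}$ with no stable extension and no stage extension.
\end{lem}
\begin{proof}
All attacks other than those in (b) lie over strict edges. Those in (b) come with their reverses exactly when they lie over a symmetric edge. Hence $G$ is a refinement, and it is clearly countable.

Suppose that $E$ is a stable extension of $G$. For each $t$, put
\[
X_t=\{w:\alpha_t^{2p}(w)\in E\},\qquad Y_t=\{w:\beta_t^{2q}(w)\in E\}.
\]
As $E$ is conflict-free, (b) shows that $(X_t,Y_t)$ is compatible. The arguments attacked in (c) have only one attacker each, so $\alpha_t^2(w)\in E$ iff $w\in X_t$. By (d), $\alpha_t^1(Z)\in E$ iff $X_t\cap Z=\emptyset$. The same holds for $\beta$ and $Y_t$. By (e) and Lemma~\ref{lem:grid}(1),
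\[
o_t(k)\in E\iff(X_t,Y_t)\text{ has value }k.
\]
By Lemma~\ref{lem:grid}(2), $E$ contains \emph{at most} one output of each block.

Let $U_t=\row_n$ if $o_{t0}(n)\in E$, and $U_t=Q$ if there is no such $n$. Likewise, let $V_t=\col_m$ if $o_{t1}(m)\in E$, and $V_t=Q$ if there is no such $m$. By (a), (b) and stability, $Y_t=V_t\cap X_t^*$. If $(a_{2p},b_{2q})$ is symmetric, then in the same way $X_t=U_t\cap Y_t^*$. If it is strict, then $X_t=U_t$, and compatibility again gives $X_t=U_t\cap Y_t^*$. By Lemma~\ref{lem:grid}(3), $E$ contains \emph{exactly} one output $o_t(k_t)$ of each block.

It follows that $U_t=\row_{k_{t0}}$ and $V_t=\col_{k_{t1}}$ for every $t$. The last assertion of Lemma~\ref{lem:grid}(3) now yields
\[
k_t\in\{2k_{t0}+3,\ 2k_{t1}+4\}\qquad\text{for every }t.
\]
This is impossible for a word $t$ that minimizes $k_t$. Hence $G$ has no stable extension.

Now let $S$ be conflict-free. Since $S$ is not stable, some $g$ lies outside its range, say in the block of a word of length $d$. Let $N$ be the union of the blocks of all words of length at most $d$, and put $S_0=S\setminus N$. No member of $N$ attacks an argument outside $N$. A strict path visits each box of Figure~\ref{fig:block} at most once, and $N$ consists of finitely many boxes. So strict paths inside $N$ have bounded length, and $N$ contains no knot of $G$. By Corollary~\ref{cor:suff}, $G\res{N\setminus S_0^+}$ has a stable extension $S_1$. Then $S_0\cup S_1$ is conflict-free. Its range contains $N$, and in particular $g$, and agrees with the range of $S$ outside $N$. Thus $S$ is not a stage extension.
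\end{proof}

\begin{thm}[Realization Theorem]\label{thm:real}
Let $AF=\langle A,R\rangle$ be irreflexive. A set $B\subseteq A$ is a knot iff it is the image of a barren refinement of $AF$. The refinement can be chosen to be a disjoint union of countable barren frameworks.
\end{thm}
\begin{proof}
One direction is Lemma~\ref{lem:image}. For the other, let $B$ be a knot. A nonempty disjoint union of barren frameworks is barren. It therefore suffices to find, for each $x\in B$, a countable barren refinement of $AF\res{B}$ whose image contains $x$.

By Lemmas~\ref{lem:nostable} and~\ref{lem:barren}, $G(B,x)$ has a barren induced subframework $G_0$. Pick $g_0\in G_0$. By the construction of $G(B,x)$, there is a strict path $y_0,\dots,y_l$ inside $B$ from $\pi(g_0)$ to $x$. For $1\leq i\leq l$, add to $G_0$ a new argument $g_i$ over $y_i$, attacked only by $g_{i-1}$. The result is a countable refinement whose image contains $x$.

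Let $S$ be admissible in it. No new argument attacks $G_0$, so $S\cap G_0$ is admissible in $G_0$ and hence empty. If $S\neq\emptyset$, take the least $i\geq1$ with $g_i\in S$. Then $S$ must contain an attacker of $g_{i-1}$. Every such attacker lies in $G_0$ or equals $g_{i-2}$, a contradiction.
\end{proof}

Any union of a nonempty family of knots is a knot. The theorem gives the largest knot a semantic meaning.

\begin{cor}
Let $AF$ be irreflexive. An argument $x$ belongs to a knot iff some preferred extension of some refinement of $AF$ leaves an argument over $x$ undecided.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:real} and Lemma~\ref{lem:barren}, noting that $\emptyset$ is the preferred extension of a barren framework.
\end{proof}

\section{Exact Agreement Theorems}\label{sec:exact}

A barren framework has $\emptyset$ as a semi-stable extension, so semi-stable semantics needs one more construction. It reproduces over an arbitrary knot the increasing chain of ranges found in the examples of Verheij \cite{verheij} and of Caminada and Verheij \cite{cv}.

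\begin{lem}\label{lem:semi}
An irreflexive framework with a knot has a countable refinement with no semi-stable extension.
\end{lem}
\begin{proof}
Let $B$ be a knot, and let $G_0$ be a countable barren refinement of $AF\res{B}$. Being barren and irreflexive, $G_0$ contains a strict edge $(g,g')$. Take a fork in $B$ at $\pi(g)$, and prolong its two paths backwards along strict edges to infinite sequences $(a_i)_{i\in\N}$ and $(b_i)_{i\in\N}$.

Let $F$ have the arguments $o(k)$ over $\pi(g)$, $\alpha^i(k)$ over $a_i$, and $\beta^i(k)$ over $b_i$, for $k\in\N$ and $i\geq1$. Its attacks are those along the chains
\[
\cdots\to\alpha^2(k)\to\alpha^1(k)\to o(k),\qquad\cdots\to\beta^2(k)\to\beta^1(k)\to o(k),
\]
together with attacks from $\alpha^{2p}(k)$ to $\beta^{2q}(l)$ for $k\neq l$. The latter come with their reverses if $(a_{2p},b_{2q})$ is symmetric. For each $k$, the set
\[
E_k=\{o(k)\}\cup\{\alpha^i(k),\beta^i(k):i\text{ even}\}\cup\{\alpha^i(l),\beta^i(l):i\text{ odd},\ l\neq k\}
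\]
is a stable extension of $F$.

Form $H$ from the disjoint union of $G_0$ and $F$ by adding, for each $n\in\N$, an argument $z_n$ over $\pi(g')$ that is attacked by $g$ and by all $o(k)$ with $k\geq n$. Then $H$ is a countable refinement in which neither $G_0$ nor $F$ is attacked from outside. In particular, $E_k$ is admissible in $H$, with range $F\cup\{z_0,\dots,z_k\}$.

Let $S$ be admissible in $H$. Since $G_0$ is barren, $S$ contains no member of $G_0$, and hence attacks none. Consequently it contains no $z_n$. Arguments of $F$ with odd superscript have only one attacker, so $o(k)\in S$ forces $\alpha^{2p}(k),\beta^{2q}(k)\in S$. Thus $S$ contains at most one $o(k)$, and its range lies in $F\cup\{z_0,\dots,z_k\}$ for some $k$. The range of $E_{k+1}$ is strictly larger.
\end{proof}

\begin{thm}[Exactness Theorem]\label{thm:exact}
For an irreflexive framework $AF$ of any cardinality, the following are equivalent:
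\begin{enumerate}
\item $AF$ has no knot;
\item every refinement of $AF$ is coherent;
\item every countable refinement of $AF$ has a stable extension;
\item every countable refinement of $AF$ has a semi-stable extension;
\item every countable refinement of $AF$ has a stage extension.
\end{enumerate}
\end{thm}
\begin{proof}
Corollary~\ref{cor:suff} shows that (1) implies (2). Clearly (2) implies (3), and (3) implies (4) and (5). Each of (4) and (5) implies (1), by Lemmas~\ref{lem:semi} and~\ref{lem:nostable} respectively.
\end{proof}

\begin{rem}\label{rem:onto}
A stable, semi-stable or stage extension of a disjoint union restricts to an extension of the same kind of each part. Hence a knot yields a single countable refinement lacking all three. Adding a disjoint copy of $AF$ preserves this failure and makes $\pi$ onto both the arguments and the attacks of $AF$. So, apart from cardinality, nothing changes if $AF$ is required to be exactly the quotient of its refinements.
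\end{rem}

\begin{cor}\label{cor:largest}
The irreflexive frameworks without knots form the largest class that is closed under refinement and all of whose members have a stable extension.
\end{cor}
\begin{proof}
This class has both properties by the equivalence of (1) and (2). Consider any other such class. Its members are irreflexive, since a self-attacking argument alone forms a refinement without a stable extension. They have no knots because (3) implies (1).
\end{proof}

This bounds the search for new path sets proposed in \cite{zl}. Suppose that membership of a path in $\mathcal P$ is decided, uniformly in all frameworks, by the sequence of its edge types, strict or symmetric. This is the case for $\mathcal E$ and for every $\mathcal P_n$. Refinement maps then preserve $\prec^{\mathcal P}$, so its well-foundedness passes to refinements. If this well-foundedness guarantees a stable extension in all irreflexive frameworks, then by Corollary~\ref{cor:largest} it is a special case of the absence of knots.

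If mutual attacks are allowed to split into one-way attacks, the exact condition turns out to be Dung's.

\begin{thm}\label{thm:dung}
For any framework $AF$, the following are equivalent:
\begin{enumerate}
\item $AF$ is limited controversial;
\item every framework with a homomorphism to $AF$ is coherent;
\item every countable acyclic framework with a homomorphism to $AF$ has a stable extension.
\end{enumerate}
In (3), ``stable'' may be replaced by ``semi-stable'' or by ``stage''.
\end{thm}
\begin{proof}
Homomorphisms preserve $\prec^{\mathcal E}$, and limited controversial frameworks are coherent \cite[Theorem 33]{dung}. Hence (1) implies (2), which implies all three versions of (3).

Suppose that $x_{i+1}\prec^{\mathcal E}x_i$ for all $i\in\N$. Then there are paths of both parities from $x_{i+1}$ to $x_i$. Composing them, we obtain an even path and an odd path from $x_{3i+3}$ to $x_{3i}$, each of length at least $2$. Let $H$ have distinct arguments $h_i$ over $x_{3i}$, with $h_{i+1}$ joined to $h_i$ by copies of these two paths whose inner arguments are all new and distinct. Then $H$ is acyclic, all its edges are strict, and it has a homomorphism to $AF$.

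Every $y\in H$ is reachable from some $h_i$, and hence from $h_{i+1}$ by both an even and an odd path. So $D_H(y)$ contains $h_{i+1}$ and the second argument of the odd path, and the former attacks the latter. Thus $H$ is a knot. By Remark~\ref{rem:onto}, $H$ has a countable refinement with no stable, semi-stable or stage extension. This refinement is acyclic and has a homomorphism to $AF$.
\end{proof}

\section{Agreement in Finite and Finitary Refinements}\label{sec:finite}

The refinements built above contain arguments with infinitely many attackers. We show that this is unavoidable, since finitary refinements detect only finite knots, and we describe when a finite knot exists.

A \emph{strict component} is a strongly connected component of the digraph of strict edges. It is \emph{nontrivial} if it has more than one argument. If there is no strict odd cycle, each nontrivial strict component splits uniquely into two \emph{sides} such that every strict edge inside it joins different sides. For finite frameworks, the sufficiency of condition (4) below can also be deduced from the theorem of Galeana-S\'anchez and Neumann-Lara \cite{gn} that the strict edges of a vertex-minimal digraph without a kernel form a strongly connected digraph.

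\begin{thm}\label{thm:finite}
For an irreflexive framework $AF$, the following are equivalent:
\begin{enumerate}
\item $AF$ has no finite knot;
\item every finitary refinement of $AF$ is coherent;
\item every finite refinement of $AF$ has a stable extension;
\item $AF$ has no strict odd cycle, and every nontrivial strict component has a conflict-free side.
\end{enumerate}
\end{thm}
\begin{proof}
(1)$\Rightarrow$(2). If (2) fails, Lemma~\ref{lem:barren} gives a barren finitary refinement $G$. Every finite induced subframework of $G$ refines a finite induced subframework of $AF$, and so has a stable extension by Corollary~\ref{cor:suff}. Consider the propositional formulas $v_g\leftrightarrow\bigwedge_{h\in g^-}\neg v_h$ for $g\in G$. Any finitely many of them are satisfied by a stable extension of the subframework induced by the arguments they mention. By compactness, $G$ has a stable extension, a contradiction.

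(2)$\Rightarrow$(3). This is immediate.

(3)$\Rightarrow$(4). A strict odd cycle is the image of a chordless directed cycle of the same length, which has no stable extension. So there is no strict odd cycle. Suppose that a strict component has conflicting arguments $y_0,y_2$ on one side and conflicting arguments $y_1,y_3$ on the other. Both conflicts are symmetric edges. With indices modulo $4$, choose a strict path from $y_i$ to $y_{i+1}$; its length is odd. Take distinct arguments $g_i$ over $y_i$, join them by copies of these paths with new and distinct inner arguments, and add symmetric edges between $g_0,g_2$ and between $g_1,g_3$. This is a finite refinement.

Let $E$ be a stable extension of it. Membership in $E$ alternates along each path up to its penultimate argument, so
\[
g_i\in E\iff g_{i-1}\notin E\text{ and }g_{i+2}\notin E.
\]
Hence some $g_i$ lies in $E$, and then none of the other three does. But $g_{i+2},g_{i+1}\notin E$ gives $g_{i+3}\in E$, a contradiction.

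(4)$\Rightarrow$(1). Suppose that $B$ is a finite knot. Choose a strict component $C$ of $AF\res{B}$ that receives no strict edge from $B\setminus C$. Every member of $B$ has a strict attacker in $B$, so $C$ contains a strict edge. Thus $C$ lies in a nontrivial strict component of $AF$ and meets both its sides. Take $x\in C$ on a conflict-free side. Strict paths inside $B$ that end at $x$ stay in $C$. Hence $D_B(x)$ lies in that side and is conflict-free, a contradiction.
\end{proof}

The framework $T$ of Example~\ref{ex:tree} satisfies (4). Thus $T$ and all its finitary refinements are coherent, although some countable refinement of $T$ has no stable extension.

\begin{cor}
For a finite irreflexive framework $\langle A,R\rangle$, all conditions of Theorems~\ref{thm:exact} and~\ref{thm:finite} are equivalent, and they can be tested in time $O(|A|+|R|)$.
\end{cor}
\begin{proof}
Every knot is finite. To test Theorem~\ref{thm:finite}(4), find the strict edges by bucket sorting, compute the strict components, try to $2$-colour the strict edges' endpoints in each, and scan $R$ for conflicts within the sides.
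\end{proof}

The next example has no knot but satisfies none of the well-foundedness conditions arising from either sequence of \cite{zl}.

\begin{example}
With indices modulo $4$, take twelve arguments $a_i,c_i,d_i$, strict edges $(a_i,a_{i+1})$, $(c_i,d_i)$ and $(d_i,a_i)$, and a symmetric edge between $a_i$ and $c_i$. The only nontrivial strict component is $\{a_0,a_1,a_2,a_3\}$, and both its sides are conflict-free. So there is no knot.

For each $n$, there are strict paths to $a_{i+n}$ of length $n$ from $a_i$ and of length $n+2$ from $c_i$. Hence $a_i\prec^{\mathcal P_n}a_{i+n}$ for all $i$, and $\prec^{\mathcal P_n}$ is not well-founded. The set $\mathcal S_n$ of \cite{zl} differs from $\mathcal P_n$ only in requiring, for certain edges $(y,z)$ of a path, that $y^-$ be inclusion-minimal among the sets $w^-$ with $w\in z^-$. Here distinct attackers of a common argument have disjoint nonempty sets of attackers. Thus $\mathcal S_n=\mathcal P_n$, and $\prec^{\mathcal S_n}$ is not well-founded either.
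\end{example}

\section{From Arbitrary to Full Refinements}\label{sec:local}

So far, a version of an argument may escape some of the attacks on that argument. If this is forbidden, the grounded extension is inherited by the refinement, and only the knots that it leaves undecided matter. This gives an exact counterpart to the localization in \cite[Section 6]{zl}.

\begin{defn}
A refinement $G$ of $AF$ is \emph{full} if $\pi$ is onto and $\pi(g^-)=\pi(g)^-$ for every $g\in G$.
\end{defn}

\begin{thm}\label{thm:full}
Let $AF$ be irreflexive, with grounded extension $S$. Every full refinement of $AF$ is coherent iff $\und(S)$ contains no knot.
\end{thm}
\begin{proof}
Let $E$ be a preferred extension of a full refinement $G$, and put $W=\{a\in A:\pi^{-1}(a)\subseteq E\}$. By fullness, $E$ attacks every argument over $W^+$. Hence it attacks all attackers of any argument over $\mathcal F(W)$, and so contains that argument. Thus $\mathcal F(W)\subseteq W$. As $S$ is the least fixed point of the monotone map $\mathcal F$, we get $S\subseteq W$. It follows that $\pi(\und(E))\subseteq\und(S)$. If $E$ is not stable, then $\pi(\und(E))$ is a knot by Lemmas~\ref{lem:barren} and~\ref{lem:image}.

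Conversely, suppose that $U=\und(S)$ contains a knot. There is no attack between $S$ and $S\cup U$. Moreover, every member of $U$ has an attacker in $U$, for otherwise it would belong to $\mathcal F(S)=S$. By Theorem~\ref{thm:real}, there is a barren refinement $G_0$ with image inside $U$.

We enlarge $G_0$, whose members have \emph{depth} $0$, recursively. For every argument $g$ of depth $l$ and every attacker $b$ of $\pi(g)$, add a new \emph{child} of $g$, of depth $l+1$, over $b$. The child attacks $g$, and $g$ attacks the child iff $\pi(g)$ attacks $b$. Call the result $G_1$. The disjoint union $G$ of $G_1$ and $AF$ is a full refinement.

Let $E_0\subseteq G_1$ consist of the arguments over $S$ and the arguments of positive even depth over $U$. This set is conflict-free. By the choice of children, it attacks every argument of $G_1$ over $S^+$ and every argument of odd depth over $U$. In particular, it attacks all children of arguments of even depth over $U$, including those of depth $0$.

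Now an attacker of a member of $E_0$ over $S$ lies over $S^+$. An attacker of a member $g$ of $E_0$ over $U$ is either a child of $g$ or the parent of $g$, and $g$ attacks its parent. Hence $E_0$ is admissible in $G$. Let $E\supseteq E_0$ be a preferred extension. It contains no child of a member of $G_0$. If $E$ were stable, then $E\cap G_0$ would therefore be a stable extension of the barren framework $G_0$. So $G$ is not coherent.
\end{proof}

\section{Conclusion}\label{sec:concl}

For irreflexive frameworks, we have determined when the agreement of preferred and stable semantics survives refinement. The obstructions are the knots for arbitrary refinements, the finite knots for finitary refinements, and the knots left undecided by the grounded extension for full refinements. For arbitrary refinements, knots are also the exact obstructions to the existence of stable, semi-stable and stage extensions. For unrestricted homomorphic preimages, the corresponding condition is limited controversiality.

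Two questions remain open. The first concerns refinements in which $\pi$ is injective, so that arguments and conflicts may be deleted but not duplicated. Our counterexamples rely on duplication, and we do not know a characterization of the frameworks that remain coherent under all such deletions, even in the finite case. The second concerns the sequence $\{\mathcal S_n\}$, whose conditions can hold in the presence of a strict odd cycle \cite{zl}, and hence of a knot. Is there an analogue of the Realization Theorem for a notion of refinement that respects inclusions between sets of attackers?

\begin{thebibliography}{99}
\bibitem{bg} P. Baroni and M. Giacomin. Characterizing defeat graphs where argumentation semantics agree. In \emph{Proc. ArgNMR}, 2007.
\bibitem{cv} M. Caminada and B. Verheij. On the existence of semi-stable extensions. In \emph{Proc. BNAIC}, 2010.
\bibitem{cdm} S. Coste-Marquis, C. Devred, and P. Marquis. Symmetric argumentation frameworks. In \emph{Proc. ECSQARU}, 2005.
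\bibitem{duchet} P. Duchet. Graphes noyau-parfaits. \emph{Annals of Discrete Mathematics}, 9:93--101, 1980.
\bibitem{dung} P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence}, 77:321--357, 1995.
\bibitem{dw} S. Dyrkolbotn and M. Walicki. Parity-safe digraphs with countably many ends are kernel-perfect. arXiv:2611.29786, 2026.
\bibitem{gn} H. Galeana-S\'anchez and V. Neumann-Lara. On kernel-perfect critical digraphs. \emph{Discrete Mathematics}, 59:257--265, 1986.
\bibitem{lm} H. Langlois and F. Meunier. Revisiting classical results on kernels in digraphs. arXiv:2502.02482, 2025.
\bibitem{py} C. H. Papadimitriou and M. Yannakakis. Tie-breaking semantics and structural totality. \emph{Journal of Computer and System Sciences}, 54:48--60, 1997.
\bibitem{richardson} M. Richardson. Solutions of irreflexive relations. \emph{Annals of Mathematics}, 58:573--590, 1953.
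\bibitem{sw} Z. G. Saribatur and J. P. Wallner. Existential abstraction on argumentation frameworks via clustering. In \emph{Proc. KR}, 2021.
\bibitem{verheij} B. Verheij. DefLog: on the logical interpretation of prima facie justified assumptions. \emph{Journal of Logic and Computation}, 13:319--346, 2003.
\bibitem{walicki} M. Walicki. Kernels of digraphs with finitely many ends. \emph{Discrete Mathematics}, 342:473--486, 2019.
\bibitem{yablo} S. Yablo. Paradox without self-reference. \emph{Analysis}, 53:251--252, 1993.
\bibitem{zeng} Q. Zeng. A note on dangerous acyclic digraphs without finitary Yablo minors. arXiv:2612.14981, 2026.
\bibitem{zl} Y. Zhang and K. Liu. When stable and preferred semantics agree: a path-based approach. arXiv:2610.30176, 2026.
\end{thebibliography}
\end{document}
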